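# The Sample Size Needed to Learn from the Version Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The version space of a sample is the set of hypotheses consistent with it. It is shown that, in the worst case, no use of this set is asymptotically better than picking an arbitrary member. For Vapnik-Chervonenkis dimension $d\ge3$ and fixed $\delta<1/6$, the best rule that sees only the version space needs $(1+o(1))(d/\epsilon)\ln(1/\epsilon)$ examples as $\epsilon\to0$. This covers Bayesian learning with any prior on the hypotheses. For $d\ge6$, $\delta=1/100$ and small $\epsilon$, the same order is necessary even if the rule is also shown every negative example and the first $10^{-5}d/\epsilon$ examples. At $\delta=1/100$ and as $\epsilon\to0$, version space rules also need the logarithm for threshold networks with real weights, at least seven inputs, and one layer of at least two hidden units.

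Keywords: learning, Vapnik-Chervonenkis dimension, Probably Approximately Correct (PAC), version space, sample.

## 1 Introduction

The classical bounds on sample size guarantee that every hypothesis consistent with the sample is accurate. For a class of Vapnik-Chervonenkis dimension $d$ and fixed confidence, a sample of order $(d/\epsilon)\ln(1/\epsilon)$ achieves this [BEHW]. Shawe-Taylor, Anthony and Biggs [SAB] reduced the leading constant to 2, and Komlós, Pach and Woeginger [KPW] reduced it to 1. The logarithm is necessary for some consistent learners [AuOr], and for some classes it is necessary for every learner that must return a member of the class [BHMZ]. It is not necessary for learning as such. Hanneke [Hann] gave an algorithm needing order $d/\epsilon$ examples, and Rawal and Zhivotovskiy [RaZh] showed that a majority vote of three hypotheses, fitted to three separate parts of the sample, does as well.

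These algorithms go back to the individual examples. The classical analysis treats the sample only as a means of cutting the class down to its consistent members, the *version space* [Mitc]. Many learning rules do the same. With any prior on the hypotheses, the posterior is the prior restricted to the version space, so the Gibbs algorithm and the Bayes vote [HKS] depend on nothing else. Neither does the choice of a simplest consistent hypothesis, even when simplicity is allowed to depend on the point being classified, as in [ADDST]. Such rules need not choose badly, and need not return a member of the class. It is natural to ask how much the best of them can save.

The closest earlier work concerns an adversary who adds correctly labelled examples to the sample, a model due to Larsen, Pabbaraju and Shetty [LPS]. Mehrotra [Mehr] showed that such an adversary can force an error of order $(d/m)\ln(m/d)$ from $m$ random examples when $d\ge2$. His proof arranges for two targets, which disagree on a point missed by the sample, to produce the same data. We use that idea throughout, most directly in Section 5, and we do not claim as new the bare order of growth for some class.

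This paper gives three results that go further. Section 3 finds the exact leading constant: for $d\ge3$ and $\delta<1/6$, the best version space rule saves nothing in the worst case. Section 4 shows, for $d\ge6$, that the version space and a supply of individual examples need not help one another. To within absolute constants, one of the two must be large enough to learn from on its own. Section 5 shows that the logarithm is forced by feedforward networks with real weights, with as few as two hidden units and seven inputs, although it is not forced by a single unit.

## 2 Definitions and Preliminary Results

Let $H$ be a set of functions from $X$ to $\{+1,-1\}$, with Vapnik-Chervonenkis dimension $\mathrm{VCdim}(H)$. A *problem* is a target $c\in H$ together with a probability distribution $\mu$ on $X$. The error of a function $f$ is
$$\mathrm{er}_\mu(f)=\mu\{x\mid f(x)\ne c(x)\}.$$
For a sample $\mathbf x=(x_1,\dots,x_m)$ drawn from $\mu^m$, the version space is
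$$H[\mathbf x]=\{h\in H\mid h(x_i)=c(x_i)\text{ for all }i\}.$$
An example $x_i$ is *positive* or *negative* according to the sign of $c(x_i)$. All our lower bounds use distributions of finite support. For upper bounds we make the usual measurability assumptions [BEHW], which hold if $H$ is countable.

**Definition 2.1 :** *A version space rule receives $H[\mathbf x]$ and returns any function $f:X\to\{+1,-1\}$. It may depend on $H$, $m$, $\epsilon$ and $\delta$, and may make random choices. A rule succeeds with $m$ examples if, in every problem, $\mathrm{er}_\mu(f)>\epsilon$ with probability at most $\delta$. We write $m_0(H,\epsilon,\delta)$ for the least $m$ with which some version space rule succeeds.*

All probabilities include the random choices of the rule. We first record the known upper bound, which is due to [KPW] and also follows from the two-parameter inequality of [SAB].

**Theorem 2.2 :** *Fix $d\ge2$ and $\eta>0$. If $\mathrm{VCdim}(H)\le d$, the probability that some member of $H[\mathbf x]$ has error greater than $(1+\eta)d\ln(m)/m$ tends to zero as $m\to\infty$, uniformly over classes and problems.*

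**Proof :** The proof of Theorem 3.3 of [SAB] bounds the probability of a consistent hypothesis with error greater than $\epsilon$ by
$$2\left(\frac{e(m+k)}d\right)^d\exp\left(-\frac{r\epsilon km}{m+k}\right),$$
for any integer $k$ such that $r=1-\sqrt{2/(\epsilon k)}>0$. Take $k=\lceil m\ln m\rceil$ and $\epsilon=(1+\eta)d\ln(m)/m$. The bound becomes $m^{-\eta d+o(1)}$. ∎

For small samples we use the following result of [EHKV]. Its proof averages over a random target, so it applies to randomised algorithms.

**Lemma 2.3 :** *If $\epsilon\le1/8$, $\delta\le1/100$ and $m<(\mathrm{VCdim}(H)-1)/(32\epsilon)$, then no algorithm succeeds with $m$ examples, even if it sees them all.*

Given classes on disjoint domains, their *join* is formed by extending every hypothesis by $-1$ outside its own domain, and adding one point $*$ on which all hypotheses are negative. A set shattered by the join has an all-positive labelling, so it lies in one of the domains. When we bound the dimension of a piece we use only labellings with at least one positive value. The bound therefore holds for the join too.

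Finally, we shall use the fact that $\Pr(Y>t)\ge\mathbb EY-t$ when $0\le Y\le1$ and $t\ge0$.

## 3 The Exact Sample Size

The proof compares two kinds of problem. In the first, the sample misses a small set of heavy points, and these are negative. In the second, the same points are among a great many light ones, all positive, whose total weight is much larger. The version space does not distinguish the two. A rule that is accurate in the second must label nearly all of the points positive, and so it loses the whole of the missed set in the first.

**Theorem 3.1 :** *For each $d\ge3$ there is a countable class $H$ with $\mathrm{VCdim}(H)\le d$ and the following property. Let $0<\eta<1$ and $\delta<1/6$, and let $m$ be sufficiently large. Then for every version space rule there is a problem in which the error from $m$ examples exceeds*
$$(1-\eta)\,\frac{d\ln m}{m}$$
*with probability greater than $\delta$.*

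**Proof :** The class is the join of finite pieces, one for each pair of integers $p,q\ge2$. There are four stages.

**Stage 1: the piece.** Let $U=\{0,\dots,d\}\times\mathbb Z_p$. Let $\mathcal E$ consist of the $p^d$ sets
$$E=\{(0,v_0),\dots,(d,v_d)\}\quad\text{with }v_0+\dots+v_d=0.$$
Two distinct members of $\mathcal E$ share at most $d-1$ elements. Write $v(E)$ for $v_0$.

Call the elements of $\mathbb Z_q^{\mathcal E}$ *sites*. A *line of direction $E$* is a set $\{g+\lambda1_E\mid\lambda\in\mathbb Z_q\}$, where $1_E$ is the unit vector in coordinate $E$. Distinct sites are *adjacent* if they lie on a common line. Two distinct non-adjacent sites have at most two common neighbours. A common neighbour of two adjacent sites lies on their line.

There is a hypothesis $h_g$ for each site and a hypothesis $h_\ell$ for each line. The hypotheses *near* $g$ are $h_g$, the $h_\ell$ with $g\in\ell$, and the $h_{g'}$ with $g'$ adjacent to $g$. Each site $g$ carries the following points of the domain.

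- A *marker*, which is positive for the hypotheses near $g$.
- An *atom* $(g,x)$ for each $x\in U$. Whenever $\ell$ is a line through $g$ whose direction contains $x$, this atom is positive for $h_\ell$ and for each $h_{g'}$ with $g'\in\ell\setminus\{g\}$.
- A *tag* $(g,v,\lambda)$ for each $v\in\mathbb Z_p$ and non-zero $\lambda\in\mathbb Z_q$. It is positive for $h_{g+\lambda1_E}$ whenever $v(E)=v$.

All other values are negative. In particular, only hypotheses near $g$ are positive on a point carried by $g$.

**Stage 2: the dimension.** Suppose that a set $S$ of $d+1\ge4$ points is shattered.

First suppose that $S$ involves more than one site. Any two points of $S$ are both positive for at least four hypotheses. Hence distinct sites of $S$ are adjacent, and they all lie on one line $\ell$. Choose two points of $S$ with distinct sites. A hypothesis positive on both is $h_\ell$, or $h_g$ with $g\in\ell$. On this family of hypotheses, any point carried by a site of $\ell$ takes one of its two values at most once. So two further points of $S$ cannot take all four pairs of values, a contradiction.

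Now suppose that $S$ is carried by one site $g$. The marker is not in $S$, since it is positive whenever another point at $g$ is. There is at most one tag in $S$, since no hypothesis is positive on two tags at $g$. Associate $x\in U$ with the atom $(g,x)$, and $(0,v)\in U$ with the tag $(g,v,\lambda)$. A hypothesis positive on the tag is positive on the atom $(g,(0,v))$, so these two are not both in $S$. We thus obtain $d+1$ distinct elements of $U$.

The all-positive labelling shows that these elements form a member of $\mathcal E$. A labelling with exactly one atom negative gives another member of $\mathcal E$ sharing $d$ elements with it. This is again a contradiction.

**Stage 3: the problems.** Use the piece with $p=\lceil m/\ln^3m\rceil$ and $q=m^2$. Define $\theta$ and $b$ by
$$p^d(1-\theta)^m=\frac12,\qquad b=\frac{\ln^2m}{m}.$$
Then $\theta\sim d\ln(m)/m$, and $p\theta+pb\to0$. Error terms below are uniform over sites, lines and rules.

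*Problem $g$* has target $h_g$. Each atom at $g$ has probability $\theta/(d+1)$, and each tag at $g$ has probability $b/(q-1)$. The marker at $g$ has the remaining probability, $1-p\theta-pb$.

*Problem $\ell$*, for a line of direction $E$, has target $h_\ell$. Probability $b'=b/(1-\theta)$ is spread evenly over the atoms $(g,x)$ with $g\in\ell$ and $x\in E$. The rest is on $*$.

For $Z\subseteq\ell$, put
$$V(\ell,Z)=\{h_\ell\}\cup\{h_g\mid g\in\ell\setminus Z\}.$$

In problem $\ell$, let $Z$ be the set of sites of the atoms in the sample. If $|Z|\ge2$, the version space is $V(\ell,Z)$. Indeed, a consistent hypothesis is near two sites of $\ell$, and for $g\in\ell$ the hypothesis $h_g$ is negative on just those atoms of the problem that are at $g$. Since $mb'\to\infty$ and $q\to\infty$, we have $|Z|\ge2$ with probability $1-o(1)$.

In problem $g$, say that $E$ is *missed* if no atom $(g,x)$ with $x\in E$ is in the sample. Let $A_E$ be the event that the marker is seen and $E$ is the only member of $\mathcal E$ missed. Let $\ell$ be the line through $g$ of direction $E$. On $A_E$ the version space is again $V(\ell,Z)$, where now
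$$Z=\{g+\lambda1_E\mid\text{the tag }(g,v(E),\lambda)\text{ is in the sample}\}.$$
For the marker excludes the hypotheses not near $g$, the atoms exclude those in other directions, and the tags exclude the $h_{g'}$ with $g'\in Z$.

Condition on $E$ being missed. Each example then independently contributes, with probability $b'$, a uniform element of $\ell\setminus\{g\}$ to $Z$. In problem $\ell$ it contributes, with the same probability, a uniform element of $\ell$. The two distributions of $Z$ therefore differ by at most $m/q=o(1)$ in total variation.

We also need the conditional probability that some other $E'$ is missed. At most $\binom{d+1}jp^{d-j}$ sets $E'$ share exactly $j$ elements with $E$. Each is missed with conditional probability at most
$$\exp\left(-m\theta\,\frac{d+1-j}{d+1}\right).$$
Since $m\theta^2\to0$, we have $e^{-m\theta}=(1+o(1))/(2p^d)$. The sets with $j=0$ contribute at most $1/2+o(1)$. Those with $1\le j\le d-1$ contribute $O(p^{-j/(d+1)})$. The marker is seen with conditional probability $1-o(1)$, so
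$$\Pr(A_E\mid E\text{ is missed})\ge\frac12-o(1).$$

**Stage 4: the comparison.** Suppose that in each of these problems a rule exceeds the stated error with probability at most $\delta$. For a line $\ell$ of direction $E$ and a site $g\in\ell$, let $\pi(\ell,g)$ be the probability that the rule, given $V(\ell,Z)$, returns a function positive on every $(g,x)$ with $x\in E$. Here $Z$ is distributed as in problem $\ell$.

In problem $\ell$, each site on which the returned function fails to be positive in this way adds at least $b/((d+1)q)$ to the error. An error of at most $d\ln(m)/m$ allows this for only a fraction $O(1/\ln m)$ of the sites. Hence
$$\frac1q\sum_{g\in\ell}\pi(\ell,g)\ge1-\delta-o(1).$$

In problem $g$, a function positive on all the atoms of some $E$ has error at least $\theta$, which for large $m$ exceeds $(1-\eta)d\ln(m)/m$. The events $A_E$ are disjoint, and each $E$ is missed with probability $1/(2p^d)$. So by Stage 3,
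$$\delta\ge\frac1{2p^d}\sum_{\ell\ni g}\left(\pi(\ell,g)-\frac12-o(1)\right).$$
Now average over $g$. A uniform site with a uniform line through it has the same distribution as a uniform line with a uniform site on it. We obtain
$$\delta\ge\frac12\left(\frac12-\delta\right)-o(1),$$
which is false for large $m$ because $\delta<1/6$. ∎

**Corollary 3.2 :** *For fixed $d\ge3$ and $0<\delta<1/6$, as $\epsilon\to0$,*
$$\sup_{\mathrm{VCdim}(H)\le d}m_0(H,\epsilon,\delta)=(1+o(1))\,\frac d\epsilon\ln\frac1\epsilon .$$
*A single class attains this for all small $\epsilon$.*

**Proof :** The upper bound is Theorem 2.2, applied to any rule returning a consistent hypothesis. For the lower bound take the class of Theorem 3.1.

If $m\le1/(4\epsilon)$, put probability $2\epsilon$ on a point where two hypotheses differ, and the rest on $*$. The point is missed with probability at least $1/2$. For one of the two targets the rule then fails with probability at least $1/4$.

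If $1/(4\epsilon)<m\le(1-2\eta)(d/\epsilon)\ln(1/\epsilon)$ and $\epsilon$ is small, then $m$ is large and $(1-\eta)d\ln(m)/m>\epsilon$. So Theorem 3.1 applies. As $\eta$ is arbitrary, the result follows. ∎

The sample size given in [SAB] is asymptotic to $(2d/\epsilon)\ln(1/\epsilon)$. The factor 2 removed in [KPW] is therefore all that can be saved, in this range of $d$ and $\delta$, by any use of $H[\mathbf x]$.

## 4 Rules that Also See Examples

In Section 3 the negative examples would reveal which problem is being posed. We now allow the rule much more. Call it *$s$-informed* if it receives

- the version space $H[\mathbf x]$,
- the labels of all $m$ examples, in order,
- every negative example, with its position, and
- the first $\min(s,m)$ examples.

This includes a Bayesian rule whose prior is itself constructed from the first $s$ examples and all the negative ones.

The problems being compared must now share almost all of their points. To arrange this in bounded dimension we replace the lattice of sites by a non-commutative group, built from the algebra that Milnor [Miln] used to study links.

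Let $k\ge2$ and let $q$ be an odd prime. Take the algebra over $\mathbb F_q$ whose basis consists of the words in $t_1,\dots,t_k$ with no repeated letter. The product of two words is their concatenation, or zero if this repeats a letter. The elements with constant term 1 form a finite group $\Gamma$. A *word of* $u\in\Gamma$ is a word with non-zero coefficient in $u$.

Let $L_i=\{1+\lambda t_i\mid\lambda\in\mathbb F_q\}$, and let $M_i$ be the subgroup of elements not involving $t_i$. The cosets $gL_i$ are the *lines of type $i$*, and the cosets $gM_i$ are the *walls of type $i$*. A line of type $i$ meets $q$ walls of type $i$, each in one element. For $j\ne i$ it lies inside a single wall of type $j$.

**Lemma 4.1 :** *Suppose that $gL_i$ and $g'L_i$ both meet a wall of type $i$ containing neither $g$ nor $g'$. Put $u=g^{-1}g'$.*

*(a) In a word of $u$ the letter $t_i$ can occur only first or last, and deleting it leaves a word of $u$.*

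*(b) If $v$ is a non-empty word of $u$ without $t_i$, then $t_iv$ is a word of $u$.*

*Consequently, two distinct walls of type $i$ meet at most one common line of type $i$.*

**Proof :** We have $g'(1+\lambda't_i)=g(1+\lambda t_i)w$ for some $w\in M_i$ and $\lambda,\lambda'\ne0$. Since $t_iwt_i=0$,
$$u=w+\lambda t_iw-\lambda'wt_i,$$
which gives (a) and (b). If two lines meet two walls, all of type $i$, let $g$ and $g'$ be their elements in the first wall. Then $u\in M_i$. Applying (b) to the second wall shows that $u$ has no non-empty word, so $g=g'$. ∎

**Theorem 4.2 :** *For each $d\ge6$ there is a countable class $H$ with $\mathrm{VCdim}(H)\le d$ and the following property. If $\epsilon\le10^{-6}$,*
$$m\le10^{-5}\,\frac d\epsilon\ln\frac1\epsilon\qquad\text{and}\qquad s\le10^{-5}\,\frac d\epsilon,$$
*then no $s$-informed rule succeeds with $m$ examples and $\delta=1/100$.*

**Proof :** We construct a class $H_0$ of dimension at most 6, analyse it, and then take independent copies.

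**Stage 1: the class $H_0$.** This is the join of one piece for each pair $k,q$ as above. The points of the piece are the walls, each with its type, and *tags* $(g,\lambda)$ with $g\in\Gamma$ and $\lambda\ne0$. Its hypotheses are as follows.

- For a line $\ell$ of type $i$, the hypothesis $h_\ell$ is positive on the walls of type $i$ meeting $\ell$, and on the tags $(g,\lambda)$ with $g\in\ell$.
- For $g'\in\Gamma$, the hypothesis $h_{g'}$ is positive, for every $i$, on the walls of type $i$ that meet $g'L_i$ but do not contain $g'$. It is positive on the tag $(g,\lambda)$ if $g'=g(1+\nu t_i)$ for some $i$ and some $\nu\ne\lambda$. The value $\nu=0$ is allowed.

All other values are negative. Two walls of type $i$ meeting a line of type $i$ are shattered, so $\mathrm{VCdim}(H_0)\ge2$. To prove that the dimension is at most 6, we show that neither four walls nor four tags are shattered.

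*Four walls of one type $i$.* The all-positive labelling gives a line $\ell$ of type $i$ meeting all four. By Lemma 4.1, a hypothesis positive on two of them is $h_\ell$, or $h_g$ with $g\in\ell$. It is therefore positive on at least three, and the walls are not shattered.

*Four walls, not all of one type.* Choose three of them, not all of one type. If the four are shattered, two distinct hypotheses are positive on these three. They have the form $h_g$ and $h_{g'}$. Put $u=g^{-1}g'\ne1$.

If the types are $i,i,j$, then Lemma 4.1 puts $g$ and $g'$ on one line of type $i$, so $u=1+\rho t_i$ with $\rho\ne0$. Part (b) for $j$ makes $t_jt_i$ a word of $u$, which is false.

If the three types are distinct, take a shortest non-empty word $v$ of $u$. By (a) it contains at most one of the three corresponding letters. Say it contains neither $t_i$ nor $t_j$. Two applications of (b) make $t_it_jv$ a word of $u$, contrary to (a) for $j$.

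*Four tags.* Call $g$ the base of the tag $(g,\lambda)$. If all four have the same base, a hypothesis positive on one is positive on at least three. So suppose that four tags with more than one base are shattered.

For $i\ne j$ and $\lambda\nu\ne0$, the product $(1+\lambda t_i)(1+\nu t_j)$ has a word of length two and determines both of its factors. It follows that at most one element is collinear with each of two non-collinear elements. It also follows that an element collinear with two distinct elements of a line lies on that line.

Any two of the tags are both positive for at least four hypotheses. So the bases are pairwise collinear, and all lie on one line $\ell$. A hypothesis positive on two tags with distinct bases is $h_\ell$, or $h_g$ with $g\in\ell$. Each tag based on $\ell$ is negative for just one of these hypotheses. The other two tags therefore cannot take all four pairs of values, a contradiction.

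**Stage 2: one copy.** Let $\alpha\le2\cdot10^{-4}$ satisfy $(k+1)\alpha\le1$, and put $\alpha'=\alpha/(1-\alpha)$. Consider an $r$-informed rule for $H_0$ with $n<q$ examples, where
$$\frac3{16}\le k(1-\alpha)^n\le0.34,\qquad(1-\alpha)^n\le\frac1{300}.\tag{1}$$

*Problem $g$* has target $h_g$. Each of the $k$ walls $gM_j$ has probability $\alpha$, and each tag based at $g$ has probability $\alpha/(q-1)$. The point $*$ has probability $1-(k+1)\alpha$.

*Problem $\ell$*, for a line of type $i$, has target $h_\ell$. Give weight $\alpha$ to each wall of type $j\ne i$ containing $\ell$, weight $\alpha/(q-1)$ to each wall of type $i$ meeting $\ell$, and weight $1-(k+1)\alpha$ to $*$. Then divide by the total, which lies between $1/2$ and 1.

With probability $1/2$ choose problem $g$ for a uniform $g$, and otherwise choose problem $\ell$ for a uniform $\ell$. Let $f$ be the output, and put $Y=\min(1,\mathrm{er}_\mu(f)/\alpha)$. We claim that
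$$\mathbb EY\ge\frac3{32}\,(0.54-r\alpha').\tag{2}$$

Fix $g$ and $i$, and put $\ell=gL_i$. In problems $g$ and $\ell$, condition on the wall $gM_i$ being missed. Identify the tag $(g,\lambda)$ in the first problem with the wall $g(1+\lambda t_i)M_i$ in the second; both are positive. The negative points that remain are the same in the two problems, and corresponding weights agree. The two conditional samples thus have a common distribution $P$.

Let $G$ be the event that

- every wall $gM_j$ with $j\ne i$ is seen,
- at least two distinct positive points are seen, and
- none of the first $r$ examples is positive.

For the second condition it suffices to see a point from each half of the $q-1$ positive points. Since $(1-\alpha'/2)^2\le1-\alpha$, the bounds (1) give
$$P(G)\ge1-k(1-\alpha)^n-2(1-\alpha)^{n/2}-r\alpha'\ge0.54-r\alpha'.$$

On $G$ the version space in both problems is
$$\{h_\ell\}\cup\{h_{g'}\mid g'\in\ell\setminus Z\},$$
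where $Z$ consists of the elements $g(1+\lambda t_i)$ for the values of $\lambda$ seen. In problem $g$, a tag leaves only hypotheses indexed by lines through $g$ and their elements. For $j\ne i$ the wall $gM_j$ removes those on $gL_j$, other than $h_g$. The tags then remove exactly those indexed by $Z$. In problem $\ell$, two positive walls leave only $h_\ell$ and the $h_{g'}$ with $g'\in\ell$, by Lemma 4.1. These are all correct on the negative points, and $h_{g'}$ is wrong only on $g'M_i$.

So on $G$ the rule receives the same input in both problems. Let $a_\pm(g,i)$ be the probability under $P$ that $G$ occurs and $f(gM_i)=\pm1$. Let $\bar a_\pm$ be the averages over $g$ and $i$, so that $\bar a_++\bar a_-\ge0.54-r\alpha'$.

In problem $g$, the events that $gM_i$ is missed and $G$ occurs are disjoint for different $i$. Also $Y=1$ whenever $f$ is positive on one of the walls $gM_i$. Thus the mean of $Y$ over problems of this kind is at least $k(1-\alpha)^n\bar a_+\ge3\bar a_+/16$.

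In problem $\ell$, the value $Y$ is at least the fraction of the $q$ positive walls on which $f$ is negative. Each of these walls is missed with probability at least $1-2\alpha n/(q-1)>3/16$. Thus the mean of $Y$ over problems of this kind is at least $3\bar a_-/16$. This proves (2).

**Stage 3: many copies.** Let $D=\lfloor d/6\rfloor\ge d/11$. The domain of $H$ is the disjoint union of $D$ copies of the domain of $H_0$, and a hypothesis is a choice of one member of $H_0$ on each copy. Then $2D\le\mathrm{VCdim}(H)\le d$. By Lemma 2.3 we may assume that $m\ge D/(32\epsilon)$.

Put $\alpha=200\epsilon$, $\bar n=m/D$ and $\bar p=(1-\alpha)^{\bar n}$. The assumptions give
$$6.25\le\alpha\bar n\le\tfrac12\ln(1/\alpha),$$
and hence $\alpha^{0.6}\le\bar p\le1/400$. Take $k=\lceil1/(4\bar p)\rceil$, so that $(k+1)\alpha\le1$, and take a prime $q>m$. Choose a problem independently in each copy as in Stage 2, and give each copy total probability $1/D$.

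Let $n_j$ be the number of examples in copy $j$, and let $r_j$ be the number of these among the first $s$. If $|n_j-\bar n|\le1/(4\alpha)$, then $(1-\alpha)^{n_j}/\bar p$ lies between $3/4$ and $4/3$, and so (1) holds for $n_j$. By Chebyshev's inequality this condition fails with probability at most
$$16\alpha^2\bar n\le8\alpha\ln(1/\alpha)<0.02.$$
Also $\alpha'\,\mathbb Er_j\le\alpha's/D<0.023$.

Condition on which copy each example falls in, and on the problems and examples in the copies other than $j$. The version space is the product of those of the copies, so the rule now acts as an $r_j$-informed rule on copy $j$. Writing $Y_j$ for the value of $Y$ there, (2) gives
$$\mathbb EY_j\ge\frac3{32}\,(0.54\cdot0.98-0.023)>0.04.$$
The average $\bar Y$ of the $Y_j$ therefore exceeds $1/50$ with probability at least $1/50$. The error is at least $\alpha\bar Y$, so it then exceeds $\epsilon$. Since this holds for a random problem, it holds for some problem. ∎

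Both restrictions are of the right order. If $m$ is a large constant times $(d/\epsilon)\ln(1/\epsilon)$, any consistent hypothesis will do [SAB]. If $m\ge s$ and $s$ is a large constant times $d/\epsilon$, the algorithm of [Hann] succeeds on the first $s$ examples and ignores the version space. Up to absolute constants, no other combination succeeds for every class.

## 5 Feedforward Networks

The classes above were made for the purpose. We now turn to the class $N_{n,u}$ of functions on $\mathbb R^n$ computed by $u$ hidden linear threshold units feeding one linear threshold output unit, with arbitrary real weights and thresholds. The set of consistent weight vectors is determined by the version space, so every prior on the weights gives version space rules.

Let $n\ge7$, $u\ge2$ and $D=\lfloor u/2\rfloor\lfloor(n-2)/5\rfloor$. On a $k\times k$ array of points $x_{ij}$, define $2k$ *patterns*. The pattern $a_i$ is positive exactly on row $i$, and the pattern $b_j$ is negative exactly on column $j$. The next Lemma shows that a short list of examples confines a network to these patterns.

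**Lemma 5.1 :** *For each $k\ge2$ there are a labelled set $B\subseteq\mathbb R^n$ and $D$ arrays of size $k\times k$ with the following property. The labellings of the arrays by networks in $N_{n,u}$ consistent with $B$ are exactly those that use one of the $2k$ patterns on each array. Moreover $|B|\le Ck$, where $C$ depends only on $n$ and $u$.*

**Proof :** Represent the patterns by the vectors
$$a_i=(i,i^2,0,0,0),\qquad b_j=(0,0,j,j^2,1),$$
and call this set of vectors $A$. There is an affine function $\chi_{ij}(w)=\sigma_{ij}+w\cdot z_{ij}$ on $\mathbb R^5$ with
$$\chi_{ij}(a_{i'})=\tfrac12-(i'-i)^2,\qquad\chi_{ij}(b_{j'})=(j'-j)^2-\tfrac12 .$$
Its sign at a member of $A$ is the value of that pattern at $x_{ij}$.

Write an input as $(y,z)\in\mathbb R^2\times\mathbb R^{n-2}$, and mark out $\lfloor(n-2)/5\rfloor$ disjoint blocks of five coordinates in $z$. Choose affine functions $\phi_1,\dots,\phi_u$ of $y$, each with coefficient 1 on $y_2$, such that the convex region where all are positive has $u$ sides, in that order.

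The *intended networks* are the conjunctions of the conditions $\phi_j(y)+w_j\cdot z>0$ in which, for each $r\le u/2$, we have $w_{2r}=-w_{2r-1}$ and each block of $w_{2r-1}$ lies in $A$. All remaining coordinates of the $w_j$ are zero. There will be one array for each choice of $r$ and a block.

The set $B$ has three parts. They depend on a small number $\eta>0$, which is chosen last. The intended networks will be consistent with all three.

*First part.* On each side choose $u+1$ interior points. Move each by $+\eta$ and by $-\eta$ in the coordinate $y_2$, with $z=0$, and label the resulting pair $+1$ and $-1$.

In a consistent network each pair is separated by a hidden unit, so for each side some unit separates two of its pairs. In the plane $z=0$, the boundary of this unit tends to the line of that side as $\eta\to0$. For small $\eta$ different sides therefore use different units, and this accounts for all $u$ of them.

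After reordering, scaling and negating units if necessary, unit $j$ tests the sign of $\psi_j(y)+w_j\cdot z$, where $\psi_j\to\phi_j$ as $\eta\to0$. The pairs show that the output is positive when all units are on, and negative when exactly one is off. The output unit is a linear threshold unit, so it computes the conjunction.

*Second part.* Take a point $y^0$ inside the region, and the positive examples $(y^0,\pm\tau e_l)$ for every coordinate vector $e_l$ of $\mathbb R^{n-2}$. Here $\tau>0$ is small enough for the intended networks to be consistent. These examples bound all coordinates of the $w_j$ in a consistent network by a constant $K$ independent of small $\eta$.

*Third part.* Fix $r$ and a block, and regard $\mathbb R^5$ as that block. Let $P(z,\sigma,\sigma')$ denote the input $(y,\rho z)$ with
$$\phi_{2r-1}(y)=\rho\sigma,\qquad\phi_{2r}(y)=\rho\sigma'.$$
We use only finitely many such inputs, with bounded arguments. Choose $\rho>0$, independently of $\eta$, so small that at all of them the other units are on by a positive margin, whatever their weights bounded by $K$. Write $w$ and $-w'$ for the blocks of $w_{2r-1}$ and $w_{2r}$. When $\psi_j=\phi_j$, the two remaining units test the signs of
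$$\sigma+w\cdot z\qquad\text{and}\qquad\sigma'-w'\cdot z.$$

Let $A_l$ be the set of $l$-th coordinates of members of $A$. Choose $\zeta\in\mathbb R^5$ such that $w\mapsto w\cdot\zeta$ is injective on $A_1\times\dots\times A_5$. Let $z$ range over the twelve vectors $\pm e_1,\dots,\pm e_5,\pm\zeta$, and let $v_1<\dots<v_J$ be the values of $a\cdot z$ for $a\in A$. Include in $B$
$$P(z,\ \eta-v_1,\ \eta+v_J)\ \text{ as positive},\qquad P(z,\ -\eta-v_l,\ -\eta+v_{l+1})\ \text{ as negative for }l<J.$$
The intended networks, which have $w=w'\in A$, are consistent with these. As $J\le2k$, we have $|B|\le Ck$.

The array for this $r$ and block consists of the points $P(z_{ij},\sigma_{ij},\sigma')$, with $\sigma'$ so large that unit $2r$ is on. The intended networks realise every choice of patterns on the arrays.

It remains to show that for small $\eta$ no other labelling occurs. Take any sequence of consistent networks with $\eta\to0$, and pass to a subsequence on which the hidden weights converge. In the limit, the examples for $z$ and $-z$ give $v_1\le w\cdot z\le v_J$ and, for each $l<J$,
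$$\big(w\cdot z\le v_l\ \text{ or }\ w'\cdot z\ge v_{l+1}\big)\qquad\text{and}\qquad\big(w\cdot z\ge v_{l+1}\ \text{ or }\ w'\cdot z\le v_l\big).$$
These are incompatible with $v_l<w\cdot z<v_{l+1}$. So $w\cdot z$ is one of the $v_l$ for each of the twelve vectors, and by the choice of $\zeta$ we have $w\in A$. No $\chi_{ij}$ vanishes on $A$, so all late networks in the subsequence use one of the patterns on every array. Hence there is no sequence of counterexamples with $\eta\to0$. ∎

**Theorem 5.2 :** *Let $n\ge7$ and $u\ge2$. For all sufficiently small $\epsilon$, depending on $n$ and $u$,*
$$m_0(N_{n,u},\epsilon,1/100)>\frac{D}{50\epsilon}\ln\frac1\epsilon\ge\frac{nu}{1650\,\epsilon}\ln\frac1\epsilon .$$

**Proof :** The second inequality holds because $D\ge(u/3)(n/11)$. The patterns shatter two points of one row, so $\mathrm{VCdim}(N_{n,u})\ge2D$. By Lemma 2.3 we need only consider
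$$\frac D{32\epsilon}\le m\le\frac D{50\epsilon}\ln\frac1\epsilon .$$
Put $\beta=25\epsilon/D$, $p=(1-\beta)^m$ and $k=\lceil1/(2p)\rceil$. Then $p<1/2$, so $k\ge2$, and $k=O(\epsilon^{-1/2})$. Apply Lemma 5.1.

Choose a uniform pattern independently on each array, and take as target a network consistent with $B$ that realises these patterns. If the pattern is $a_i$, give probability $\beta$ to each point of row $i$. If it is $b_j$, give probability $\beta$ to each point of column $j$. Spread the remaining probability, which is $1-o(1)$, evenly over $B$. Since $|B|=O(\epsilon^{-1/2})$, all of $B$ is seen with probability $1-o(1)$.

Fix one array. Call an outcome *good* if all of $B$ is seen and exactly one of the $k$ points of the chosen row or column is missed. A good outcome has probability at least
$$kp\,\big(1-(k-1)p\big)-o(1)\ge\frac14-o(1).$$

Pair a good outcome having pattern $a_i$ and missed point $x_{ij}$ with one having pattern $b_j$ and the same missed point. To do so, replace the other points of row $i$ by the other points of column $j$, using a fixed bijection, and leave everything else unchanged. Paired outcomes are equally likely.

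In both outcomes the patterns still possible on this array are exactly $a_i$ and $b_j$. By Lemma 5.1 the two version spaces are therefore the same set of networks. But the targets differ at $x_{ij}$, so the probabilities of a mistake there in the two outcomes add up to 1.

For small $\epsilon$ the rule thus makes a mistake on the chosen row or column with probability at least $1/10$. It follows that, with probability at least $1/20$, it does so on more than $D/20$ arrays. Its error then exceeds $\beta D/20>\epsilon$. ∎

Baum and Haussler [BaHa] showed that $O((nu/\epsilon)\ln(u/\epsilon))$ examples make every consistent network accurate, so Theorem 5.2 has the right order as $\epsilon\to0$. They also bound the dimension by $O(nu\ln u)$. The algorithm of [Hann], which sees the examples, therefore needs only $O(nu\ln(u)/\epsilon)$ of them.

A single threshold unit behaves differently. The hyperplane of maximum margin succeeds with $O((n+\ln(1/\delta))/\epsilon)$ examples [BHMZ], and it is a version space rule. To see this, recall that it minimises $\|w\|$ subject to $c(x_i)(w\cdot x_i+b)\ge1$. If a second sample has the same version space, then by Farkas' lemma each of its vectors $c(x)(x,1)$ is a non-negative combination of the vectors $c(x_i)(x_i,1)$. The last coordinate shows that the coefficients sum to at least 1. So each sample's constraints imply the other's, and both give the same hyperplane.

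Thus the logarithm that a version space rule must pay appears with the second hidden unit. It can always be removed by using the version spaces of three separate parts of the sample [RaZh]. We do not know whether two parts suffice.
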